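\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Conditional Decomposability as a Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordination control of discrete-event systems needs a specification that is conditionally decomposable with respect to $n$ local alphabets and a coordinator alphabet containing all shared events. Komenda, Masopust and van Schuppen proved that this property can be tested in time $O(n\cdot|E|\cdot|Q|^3)$ if the specification is given by a deterministic automaton with state set $Q$ and event set $E$. We give a short, self-contained proof of their result and of the two characterizations behind it. It rests on a symmetry: a language is conditionally decomposable if and only if the composition of two copies of it, synchronized on the coordinator events, is unchanged when the copies swap the private events of any one component. Since this is an equality of languages, the same proof lowers the time to $O(n\cdot|E|\cdot|Q|^2\log|Q|)$.

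\medskip\noindent
\emph{Keywords:} Discrete-event system, coordination control, conditional decomposability, equivalence of automata.
\end{abstract}

\section{Introduction}\label{sec:intro}
Supervisory control~\cite{RW87} restricts the behavior of a finite automaton so that it meets a specification. When the plant consists of many components running in parallel, one would like to split the specification accordingly and to treat each component on its own. Willner and Heymann~\cite{WH91} call a language separable if it is the parallel composition of its projections to the local alphabets. This requirement is strong, and it is PSPACE-complete to decide when the number of alphabets is part of the input, see~\cite{KM15}. Conditional decomposability~\cite{KvS08} asks for separability only after each local alphabet has been enlarged by a coordinator alphabet that contains all shared events.

The main result of Komenda, Masopust and van Schuppen~\cite{KMS12} is that conditional decomposability of a language marked by a deterministic automaton can be tested in time $O(n\cdot|E|\cdot|Q|^3)$, for any number $n\ge2$ of components. Their proof has three layers. The first is a law, quoted from the literature, by which a projection that keeps the shared events distributes over a parallel composition. The second is a verifier for two components \cite[Theorem~6]{KMS12}. The third is a reduction of $n$ components to two \cite[Theorem~8]{KMS12}. Both the verifier and the reduction depend on the law. Lin, Ware, Su and Wonham~\cite{LWSW17} later generalized the reduction by a substitution technique, which is developed further in~\cite{LMWS18}. This streamlines the third layer, but the substitution rule is derived from the same law, and the test for two components still needs its own proof.

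In this paper, the three layers are replaced by one cycle of four implications, three of which are read off from the definitions. We run two copies of the specification with a common coordinator and let them swap the private events of one component. If the language of the two copies is invariant under these swaps, then any word of the composed projections can be assembled inside the specification, one component at a time. The proof uses no lemma, has no separate case $n=2$, and applies to arbitrary languages. It yields Theorems~6 and~8 of~\cite{KMS12} together, and the cubic bound follows by a graph search. Moreover, invariance is an equality of languages rather than an inclusion. A standard equivalence test for deterministic automata therefore gives time $O(n\cdot|E|\cdot|Q|^2\log|Q|)$. We are not aware of an earlier statement of this criterion or of this bound.

Several ingredients are borrowed. Two copies with renamed events are used in~\cite{KMS12}, and for $n=2$ our swapped automaton is exactly the verifier constructed there. The new step is to compare it with the unswapped one. Describing a decomposition by closure under an exchange of coordinates is the idea of Fagin's multivalued dependencies~\cite{Fagin77}, and the reduction to binary decompositions has a counterpart for relational databases~\cite{BFMY83}. Invariance of two copies under local swaps is also the principle of the product test for pure quantum states, see~\cite{HM13}. Changing one coordinate at a time is the usual hybrid argument.

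Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:test} contains the proof and the resulting tests. Section~\ref{sec:ext} applies them to extend the coordinator alphabet, and Section~\ref{sec:concl} concludes. The results of~\cite{KMS12} on nonblockingness are independent of the test and are not treated here.

\section{Preliminaries and definitions}\label{sec:prelim}
A \emph{generator} $G=(Q,E,\delta,q_0,F)$ is a deterministic finite automaton whose transition function may be partial, and $L_m(G)$ is the language it marks (accepts). The \emph{projection} to an alphabet erases from a word all letters outside that alphabet. The \emph{parallel composition} $L_1\parallel\dots\parallel L_r$ of languages $L_j\subseteq B_j^*$ consists of the words over $B_1\cup\dots\cup B_r$ whose projection to $B_j$ lies in $L_j$ for every $j$. For generators $G_1$ and $G_2$, the usual product construction on pairs of states gives a generator $G_1\parallel G_2$ that marks $L_m(G_1)\parallel L_m(G_2)$, see~\cite{CL08}.

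Throughout, $n\ge2$, $E=E_1\cup\dots\cup E_n$, and the \emph{coordinator alphabet} $E_k\subseteq E$ contains $E_i\cap E_j$ whenever $i\ne j$. Here $k$ is a name, while $i$ and $j$ range over $1,\dots,n$. The events of $A_i=E_i\setminus E_k$ are the \emph{private events} of component $i$. Thus, $E$ is the disjoint union of $E_k,A_1,\dots,A_n$. We write $P_{i+k}$ for the projection to $E_i\cup E_k=A_i\cup E_k$, and $P_{-i}$ for the projection to $E\setminus A_i=E_k\cup\bigcup_{j\ne i}E_j$.

\begin{definition}[Conditional decomposability]
A language $K\subseteq E^*$ is \emph{conditionally decomposable} with respect to $E_1,\dots,E_n,E_k$ if
\[
  K=P_{1+k}(K)\parallel\dots\parallel P_{n+k}(K)\,.
\]
\end{definition}

The right-hand side always contains $K$, so only the inclusion from right to left has to be checked.

\section{Polynomial test of conditional decomposability}\label{sec:test}
We first build the two copies. For each private event $a$, take a new event $a'$, and put $a'=a$ for $a\in E_k$. Priming every letter turns $E$, a language $K\subseteq E^*$, and a generator $G$ into $E'$, $K'$, and $G'$. Let
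\[
  D=K\parallel K'\subseteq(E\cup E')^*\,.
\]
A word $z$ over $E\cup E'$ has two \emph{tracks}. The first is its projection $P(z)$ to $E$, and the second is its projection to $E'$ with the primes removed. By definition, $z\in D$ if and only if both tracks belong to $K$. The \emph{swap} $\sigma_i$ is the renaming that interchanges $a$ and $a'$ for all $a\in A_i$ and leaves all other letters unchanged.

\begin{example}
Let $E_1=\{a,c\}$, $E_2=\{b,c\}$, $E_k=\{c\}$, and $K=\{ac,bc\}$. The word $z=ab'c$ has tracks $ac$ and $bc$, so $z\in D$. The word $\sigma_2(z)=abc$ has tracks $abc$ and $c$, so $\sigma_2(z)\notin D$. Both new tracks lie in $P_{1+k}(K)\parallel P_{2+k}(K)$ but not in $K$.\hfill$\diamond$
\end{example}

The theorem says that every failure of conditional decomposability is detected by a swap in this way.

\begin{theorem}\label{thm:main}
Let $n\ge 2$, $E=E_1\cup\dots\cup E_n$, and $\bigcup_{i\ne j}(E_i\cap E_j)\subseteq E_k\subseteq E$. For every language $K\subseteq E^*$, with $D=K\parallel K'$, the following are equivalent:
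\begin{enumerate}
  \item[(a)] $K$ is conditionally decomposable with respect to $E_1,\dots,E_n,E_k$;
  \item[(b)] $P_{i+k}(K)\parallel P_{-i}(K)\subseteq K$ for all $i$;
  \item[(c)] $\sigma_i(D)=D$ for all $i$;
  \item[(d)] $\sigma_i(D)\subseteq P^{-1}(K)$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). If $P_{-i}(w)\in P_{-i}(K)$, then erasing further letters gives $P_{j+k}(w)\in P_{j+k}(K)$ for all $j\ne i$. If also $P_{i+k}(w)\in P_{i+k}(K)$, then $w\in K$ by (a).

\smallskip
(b)$\Rightarrow$(c). Let $z\in D$ have first track $u$ and second track $v$. The first track $x$ of $\sigma_i(z)$ satisfies $P_{i+k}(x)=P_{i+k}(v)$ and $P_{-i}(x)=P_{-i}(u)$, so $x\in K$ by (b). The same holds for the second track, with $u$ and $v$ interchanged. Hence $\sigma_i(D)\subseteq D$, and equality follows because $\sigma_i$ is its own inverse.

\smallskip
(c)$\Rightarrow$(d). By definition, $D\subseteq P^{-1}(K)$.

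\smallskip
(d)$\Rightarrow$(a). Let $w\in E^*$ and $u_1,\dots,u_n\in K$ satisfy $P_{i+k}(u_i)=P_{i+k}(w)$ for all $i$. We have to show that $w\in K$.

We put all these words on one time line. A \emph{schedule} of a word assigns strictly increasing real times to its letters, and we regard it as a set of pairs (event, time). Fix a schedule $W$ of $w$. For $i=1,\dots,n$ in turn, choose a schedule $U_i$ of $u_i$ in which the letters from $A_i\cup E_k$ have the same times as in $W$, and all other letters have times not used before. This is possible because $P_{i+k}(u_i)=P_{i+k}(w)$ and every nonempty open interval contains infinitely many unused times.

Let $V_i$ consist of the pairs of $W$ with events in $E_k\cup A_1\cup\dots\cup A_i$ and the pairs of $U_1$ with events in $A_{i+1}\cup\dots\cup A_n$. Their times are distinct, so $V_i$ is a schedule of a word $v_i$. We have $v_1=u_1\in K$ and $v_n=w$.

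Let $2\le i\le n$, and assume that $v_{i-1}\in K$. The schedules $V_{i-1}$ and $U_i$ have the same coordinator pairs. They have no other time in common, since $V_{i-1}$ takes no $A_i$-pair from $W$. Hence the union of $V_{i-1}$ and the primed copy of $U_i$ is a schedule of a word $z$ with tracks $v_{i-1}$ and $u_i$, and so $z\in D$. In the first track, the swap $\sigma_i$ replaces the $A_i$-pairs of $V_{i-1}$ by those of $U_i$, which are those of $W$. Thus $P(\sigma_i(z))=v_i$, and $v_i\in K$ by (d). By induction, $w=v_n\in K$.
\end{proof}

The equivalence of (a) and (b) is Theorem~8 of~\cite{KMS12}. For $n=2$, we have $\sigma_1(K')=\sigma_2(K)$ and $\sigma_2(K')=\sigma_1(K)$, and therefore
\[
  \sigma_1(D)=\sigma_2(D)=\sigma_2(K)\parallel\sigma_1(K)\,.
\]
With tildes in place of primes, this is the language $f_{1+k}(K)\parallel f_{2+k}(K)$ marked by the verifier $\tilde G$ of that paper. The equivalence of (a) and (d) for $n=2$ is thus its Theorem~6.

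The next example traces the last part of the proof.

\begin{example}
Let $E_k=\{c\}$ and $A_i=\{a_i\}$ for $i=1,2,3$. Take $w=a_1a_2ca_3$ with the words $u_1,u_2,u_3\in K$ scheduled as follows.
\[
\begin{array}{c|ccccccc}
  \text{time} & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
  W       &     & a_1 & a_2 &     & c &     & a_3\\
  U_1=V_1 & a_3 & a_1 &     &     & c & a_2 &    \\
  U_2     &     &     & a_2 & a_1 & c &     &    \\
  U_3     &     &     &     &     & c &     & a_3
\end{array}
\]
For $i=2$, we get $z=a_3a_1a_2'a_1'ca_2$, and the first track of $\sigma_2(z)$ is $v_2=a_3a_1a_2c$. For $i=3$, we get $z=a_3a_1a_2ca_3'$, and the first track of $\sigma_3(z)$ is $w$.\hfill$\diamond$
\end{example}

If $K$ is given by a generator, conditions (c) and (d) can be checked directly. Condition (d) gives the bound of~\cite{KMS12}, and condition (c) gives the faster Algorithm~\ref{alg:cd}. Only the latter needs an outside result, Hopcroft's algorithm~\cite{Hopcroft71,Knuutila01}: given a complete deterministic automaton with $m\ge2$ states over an alphabet $\Sigma$, it groups the states according to the language accepted from them in time $O(|\Sigma|\cdot m\log m)$. We assume $|Q|\ge2$ so that the logarithm below is positive.

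\begin{algorithm}[ht]
\caption{The swap test.}\label{alg:cd}
\begin{algorithmic}[1]
  \Function{SwapTest}{$G,E_1,\dots,E_n,E_k$}
    \State $H\gets G\parallel G'$ \Comment{$O(|E|\cdot|Q|^2)$}
    \For{$i=1,\dots,n$}
      \If{$L_m(\sigma_i(H))\ne L_m(H)$} \Comment{$O(|E|\cdot|Q|^2\log|Q|)$}
        \State \Return false
      \EndIf
    \EndFor
    \State \Return true
  \EndFunction
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:time}
Let the alphabets be as in Theorem~\ref{thm:main}, and let $G$ be a generator over $E$ with state set $Q$. Conditional decomposability of $L_m(G)$ can be decided in time $O(n\cdot|E|\cdot|Q|^3)$ by graph search alone, and in time $O(n\cdot|E|\cdot|Q|^2\log|Q|)$ by Algorithm~\ref{alg:cd}.
\end{corollary}

\begin{proof}
Let $K=L_m(G)$. The generator $H=G\parallel G'$ marks $D$ and has at most $|Q|^2$ states and $2|E|$ events. Relabeling its transitions by $\sigma_i$ gives a generator $\sigma_i(H)$ that marks $\sigma_i(D)$.

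To check (d), complete $G$ with an unmarked sink state, and add self-loops on the events of $E'\setminus E$ to every state. The result is a complete generator for $P^{-1}(K)$. The $i$th inclusion fails if and only if the product of $\sigma_i(H)$ with this generator can reach a pair whose first state is marked and whose second is not. The product has $O(|E|\cdot|Q|^3)$ transitions, so $n$ searches give the first bound.

To check (c), take the disjoint union of $H$ and $\sigma_i(H)$ and complete it with an unmarked sink state. It has at most $2|Q|^2+1$ states, and the $i$th equality holds if and only if Hopcroft's algorithm puts the two initial states in the same group. Doing this for each $i$ gives the second bound.
\end{proof}

We close the section with a remark on the exponent. Let $A_1=\{a\}$, $A_2=\{b\}$, $L_1,L_2\subseteq E_k^*$, and $K=aL_1\cup bL_2$. Then
\[
  P_{1+k}(K)\parallel P_{2+k}(K)=(aL_1\cup L_2)\parallel(L_1\cup bL_2)=K\cup\{\varepsilon,ab,ba\}(L_1\cap L_2)\,,
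\]
where $\varepsilon$ is the empty word. So $K$ is conditionally decomposable if and only if $L_1\cap L_2=\emptyset$. A generator for $K$ consists of generators for $L_1$ and $L_2$ and one new state. Hence a test with an exponent of $|Q|$ below two would decide disjointness of two deterministic automata with the same exponent. See~\cite{Wehar16} for conditional lower bounds on that problem.

\section{Extension of the coordinator alphabet}\label{sec:ext}
When the test fails, one can enlarge $E_k$ until it succeeds. A procedure that does so for two components in time $O(|E|^2\cdot|Q|^3)$ is given in~\cite{KMS12}. An extension can also be obtained from the test alone, by the standard greedy deletion for monotone properties.

\begin{corollary}
Let $G$ and the alphabets be as in Corollary~\ref{cor:time}. Call an alphabet $C$ \emph{sufficient} if $E_k\subseteq C\subseteq E$ and $L_m(G)$ is conditionally decomposable with respect to $E_1,\dots,E_n,C$. A sufficient alphabet with no sufficient proper subset can be computed in time $O(n\cdot|E|^2\cdot|Q|^2\log|Q|)$.
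\end{corollary}

\begin{proof}
The alphabet $E$ is sufficient, because all projections are then identities. Words with equal projections to an alphabet have equal projections to each of its subsets. Hence the composition of the projections can only shrink as $C$ grows, and every subset of $E$ that contains a sufficient alphabet is sufficient.

Start with $C=E$, go once through the events $a\in E\setminus E_k$, and delete $a$ from $C$ whenever $C\setminus\{a\}$ is sufficient. This takes at most $|E|$ calls of Algorithm~\ref{alg:cd}, and the final $C$ is sufficient. Suppose that a proper subset $C_0$ of it were sufficient, and take $a\in C\setminus C_0$. The alphabet tested for $a$ contained $C_0$, so $a$ would have been deleted, a contradiction.
\end{proof}

The computed alphabet need not have the least possible number of events. The NP-hardness of finding a minimal extension~\cite{KMS13} concerns that stronger requirement.

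\section{Conclusion}\label{sec:concl}
Conditional decomposability of $K$ is the invariance of $K\parallel K'$ under the swaps of private events. One argument on a common time line proves this for any number of components, and it contains both the verifier and the reduction of~\cite{KMS12}. For a specification given by a deterministic automaton, the test becomes $n$ equivalence checks on automata with at most $|Q|^2$ states. The proof needs each event outside the coordinator alphabet to belong to a single component, so it does not cover separability with respect to arbitrary alphabets.

\end{document}
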